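\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\pl}{p_{\rm L}}
\newcommand{\ph}{p_{\rm H}}
\newcommand{\ul}{u_{\rm L}}
\newcommand{\uh}{u_{\rm H}}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{\bf Oligopolistic platform competition for revenue and throughput: when do pure equilibria exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study platforms that share freelance workers and have loyal customers, with users allocated so as to maximize their total utility. Sood, Kulkarni and Moharir showed that the throughput and revenue games have pure Nash equilibria for two platforms, two prices, a common commission and a large disutility of unmatched customers. We allow any number of platforms, arbitrary compact menus of prices and wages, and positive loyalties that vary continuously with prices. We give a condition on disutility and loyalty that is necessary and sufficient for the revenue game to have a pure equilibrium in every such market. It is also sufficient for the throughput game. For fixed loyalties, a common constant utility per transaction and max-min fair tie-breaking, no lower bound on the disutility is needed in finite throughput games, or in revenue games with two common prices and a common commission. With three prices the revenue game can fail to have a pure equilibrium.
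\end{abstract}

\section{Introduction and related work}

Ride-hailing and delivery platforms in the same city recruit from one pool of workers and sell to one pool of customers. A platform that changes its fare therefore changes the number of transactions its rivals can complete. A basic question is whether this competition admits prices from which no platform wishes to move.

Sood, Kulkarni and Moharir \cite{skm} studied this question in a model where platforms announce prices and users are then allocated so that their total utility is largest. The fraction of participating customers that goes to a platform is its \emph{loyalty}. Their main result is that the throughput game and the revenue game have pure Nash equilibria, which they list case by case. It concerns two platforms with the same commission and the same two prices. It also assumes that the disutility $d_c$ of an unmatched customer satisfies
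\begin{equation}\label{eq:skm}
d_c>\frac{\beta_1}{\beta_2}u_1,\qquad d_c>\frac{\beta_2}{\beta_1}u_2,
\end{equation}
where $\beta_i$ is the loyalty of Platform $i$ and $u_i$ is the users' utility from one of its transactions. For a given $d_c$, this excludes all loyalties near $0$ or $1$. They also treat one symmetric rule of price dependent loyalty, and leave asymmetric commissions open.

In this paper we determine how far the existence of pure equilibria extends. There are $n\ge2$ platforms, and ties between optimal allocations are broken by the rule in Section~\ref{sec:alloc}.

\begin{enumerate}
\item Let each platform choose a price and a wage from its own compact menu, and let loyalties be positive and continuous in prices. Our main result, Theorem~\ref{thm:main}, is that the revenue game has a pure equilibrium for all menus and all supply and demand curves \emph{if and only if} two conditions hold. One is an $n$-platform form of \eqref{eq:skm} with weak inequalities. The other says that loyalties are proportional to weights, each depending only on the prices of the platform's rivals. Fixed and logit loyalties are examples. The same conditions suffice for the throughput game.

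\item In the two-price duopoly of \cite{skm} with fixed loyalty, \eqref{eq:skm} can be weakened to $d_c\ge\beta_i(u_i-u_j)$ for $i\ne j$. For $n$ platforms with two common prices, a common commission and a common utility function $u$, the bound $d_c\ge|u(\pl)-u(\ph)|$ gives equilibria of both games for every fixed loyalty (Theorems~\ref{thm:thr} and~\ref{thm:two}).

\item Let loyalty be fixed and let $u$ be a common constant. Every finite throughput game then has a strong equilibrium. With a common commission, the revenue game has a pure equilibrium for all curves and all finite common price lists exactly when $\min_i\beta_i\ge u/(u+d_c)$ (Theorems~\ref{thm:thr} and~\ref{thm:list}).

\item For an interval of prices, fixed loyalty, a common commission and large disutility, we describe all pure equilibria of the throughput game. We do the same for the revenue game when price times demand is single-peaked (Theorems~\ref{thm:thrchar} and~\ref{thm:revchar}).
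\end{enumerate}

Other models of platform competition, such as \cite{rt,bdk,tlwz}, derive participation from the choices of individual users and do not cover the allocation studied here. We know of no later extension of the theorem of \cite{skm}.

Our methods have several precedents. The sufficiency part of the main theorem is a potential argument in the sense of Monderer and Shapley \cite{ms}. It is close to that of Nocke and Schutz \cite{ns}, who give ordinal potentials for pricing games with logit and related demands, and characterize the demand systems that admit a transformed potential. Our necessity part assumes only that equilibria exist. Results of that kind were obtained for cost sharing by Chen, Roughgarden and Valiant \cite{crv} and by Gopalakrishnan, Marden and Wierman \cite{gmw}. Our strong equilibria come from the lexicographic method of \cite{hkm,hhss}, and the tight-set property of max-min fair allocations goes back to Fujishige \cite{fuj}.

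Section~\ref{sec:model} sets up the model and Section~\ref{sec:alloc} studies the allocation. Sections~\ref{sec:thr} and~\ref{sec:rev} state the results on throughput and revenue. Section~\ref{sec:disc} gives two examples and Section~\ref{sec:sum} concludes. The theorems are proved in the Appendix.

\section{Problem setting}\label{sec:model}

Platform $i$ announces an \emph{offer} $(p_i,r_i)$ with $0<r_i<p_i$. In each of its transactions the customer pays the price $p_i$ and the worker receives the wage $r_i$. The offer is chosen from a nonempty compact set of offers, the platform's \emph{menu}. A \emph{profile} consists of one offer for each platform.

A \emph{loyalty rule} is a continuous map $p\mapsto\beta(p)$ on $(0,\infty)^n$ with $\beta_i(p)>0$ and $\sum_i\beta_i(p)=1$. Loyalty is \emph{fixed} if this map is constant. For a vector $z$ and a set $S$ of platforms we write $z(S)=\sum_{i\in S}z_i$.

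\subsection{Supply and demand}

There are $c(p)$ customers who accept the price $p$ and $w(r)$ workers who accept the wage $r$.

\begin{assumption}[Supply and demand]\label{as:curves}
The functions $c$ and $w$ are positive and continuous on $(0,\infty)$. The function $c$ is strictly decreasing and $w$ is strictly increasing.
\end{assumption}

The numbers of customers and workers available to a nonempty set $S$ of platforms are
\[
C(S)=\max_{i\in S}c(p_i),\qquad W(S)=\max_{i\in S}w(r_i).
\]
A \emph{market} consists of the two curves and the $n$ menus. In examples we prescribe the curves at finitely many points, and any extension satisfying Assumption~\ref{as:curves} will do. A market has the \emph{price list} $\mathcal P$ if all menus equal $\{(p,\gamma p):p\in\mathcal P\}$ for one $\gamma\in(0,1)$. The model of \cite{skm} has $n=2$ and $\mathcal P=\{\pl,\ph\}$, where $\pl<\ph$.

\subsection{Platforms' objectives}

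The \emph{throughput} $x_i$ of Platform $i$ is its number of transactions. Its \emph{revenue} is $m_ix_i$, where $m_i=p_i-r_i$ is its \emph{margin}. We abbreviate pure strategy Nash equilibrium to NE. A NE is \emph{strong} if no group of platforms can change its offers so that every member strictly gains.

\subsection{Users' objective}

A transaction at Platform $i$ gives its two users a joint utility $u_i=u_i(p_i)$, a positive continuous function of the price. An unmatched customer costs $d_c>0$ and an unmatched worker costs $d_w>0$. If $c_i$ customers and $w_i$ workers join Platform $i$, the total utility is
\[
\sum_i\bigl[u_i\min\{c_i,w_i\}-d_c(c_i-w_i)^+-d_w(w_i-c_i)^+\bigr].
\]

Put $\bar u=\sum_i\beta_iu_i$. Our two conditions are the following. They are assumed only where stated.
\begin{enumerate}
\item[(C1)] For every $p$ and every $j$, we have $\beta_j(u_j+d_c)\ge\bar u$.
\item[(C2)] There are positive functions $g_1,\dots,g_n$ such that $\beta_i(p)=g_i(p_{-i})/\sum_kg_k(p_{-k})$ for all $p$ and $i$.
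\end{enumerate}
For $n=2$, (C1) is \eqref{eq:skm} with weak inequalities. Condition (C2) holds for every Luce rule $\beta_i=\alpha_i(p_i)/\sum_k\alpha_k(p_k)$, with $g_i=1/\prod_{k\ne i}\alpha_k(p_k)$. Luce rules include fixed loyalty and logit loyalty. On two prices they also include the rule of \cite{skm} that gives the cheaper platform the share $1/2+t$, for $0\le t<1/2$.

\section{Allocation of users}\label{sec:alloc}

Fix a profile. If $T$ customers take part, then $c_i=\beta_iT$. The allocation maximizes total utility subject to each set $S$ receiving at most $C(S)$ customers and $W(S)$ workers. For $n=2$ these are the constraints of \cite{skm}. Define
\begin{equation}\label{eq:bounds}
T_c=\min_{S\neq\emptyset}\frac{C(S)}{\beta(S)},\qquad
T_w=\min_{S\neq\emptyset}\frac{W(S)}{\beta(S)},\qquad T_0=\min\{T_c,T_w\}.
\end{equation}
Every set attaining $T_c$ has the form $\{k:p_k\ge p_i\}$, and every set attaining $T_w$ has the form $\{k:r_k\le r_i\}$. With fixed loyalty, $T_c$ is nonincreasing in each price and $T_w$ is nondecreasing in each wage.

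Removing idle workers raises utility, so $x_i=w_i\le c_i$ at an optimum. The problem becomes
\begin{align*}
\max_{T,x}\quad &F(T,x)=\sum_i(u_i+d_c)x_i-d_cT=\bar uT-\sum_i(u_i+d_c)(\beta_iT-x_i)\\
\text{s.t.}\quad &0\le T\le T_c,\qquad 0\le x_i\le\beta_iT\ \text{ for all } i,\qquad x(S)\le W(S)\ \text{ for all }S\ne\emptyset.
\end{align*}

Call $y_i=x_i/\beta_i$ the \emph{level} of Platform $i$. The \emph{leximin} order compares two vectors lexicographically after sorting each in increasing order. In particular, $y'$ is better than $y$ if they agree on some coordinates and $y'$ has the larger minimum on the remaining ones.

If there are several optima, we take the least $T$ and then the leximin best $y$. This selects one allocation, since a compact convex set has a unique leximin best point. Under \eqref{eq:skm} the optimum is unique \cite{skm}, so the rule has no effect there. From now on $(T,x,y)$ denotes the selected allocation.

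\begin{lemma}\label{lem:alloc}
At every profile the following hold.
\begin{enumerate}
\item[(a)] $T\ge T_0$.
\item[(b)] If $T_c\le T_w$, or if the inequalities in (C1) hold at this profile, then $y_i=T=T_0$ for all $i$.
\item[(c)] If $\beta_j(u_j+d_c)<\bar u$ and $w(r_i)\ge T_c$ for all $i\ne j$, then $y_j=\min\{T_c,w(r_j)/\beta_j\}$ and $y_i=T_c$ for $i\neq j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F(T,x)\le\bar uT$, with equality exactly when $x=\beta T$. This choice is feasible exactly when $T\le T_0$. That proves (a), and (b) when $T_c\le T_w$.

Now assume the inequalities in (C1), and consider a feasible point with $T>T_0$. Then $T_0=T_w$, so $W(S)=\beta(S)T_0$ for some $S$. At least $\beta(S)(T-T_0)$ customers of $S$ are unmatched. Since $\beta(S)(u_j+d_c)\ge\bar u$ for all $j\in S$, we get $F\le\bar uT-\bar u(T-T_0)=\bar uT_0$. Thus $T_0$ is the least optimal value of $T$, which proves (b).

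In (c), the only worker constraint that is not redundant is $x_j\le w(r_j)$. The best value for a given $T$ is $\bar uT-(u_j+d_c)(\beta_jT-w(r_j))^+$, which is strictly increasing. Hence $T=T_c$, and each $x_i$ is as large as allowed.
\end{proof}

When (C1) fails, some customers may remain unmatched. Call an allocation \emph{fair} if, for every $\lambda<T$, the set $S=\{i:y_i\le\lambda\}$ is empty or satisfies $x(S)=W(S)$.

\begin{lemma}\label{lem:fair}
The allocation at a profile is fair in each of the following cases.
\begin{enumerate}
\item[(a)] All the $u_i$ are equal.
\item[(b)] The platforms split into two nonempty groups, wage and utility are constant on each group, and $d_c\ge\beta(E)(u_E-u_{E'})$. Here $E$ is a group with the larger utility and $E'$ is the other group.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the selected $T$. Among all vectors feasible with this $T$, let $x^*$ have the leximin best levels $y^*$. Suppose that $\lambda<T$ and that $S=\{i:y_i^*\le\lambda\}$ is nonempty with $x^*(S)<W(S)$. Let $j$ have the highest wage in $S$. Reduce every $x_k^*$ with $k\notin S$ slightly, keeping its level above $\lambda$. All worker constraints involving $j$ are now slack, so $x_j^*$ can be increased. This is a leximin improvement, a contradiction. Hence $x^*$ is fair.

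Take $S=\{i:y_i^*<T\}$, with $W(\emptyset)=0$. Then $\sum_ix_i^*=W(S)+(1-\beta(S))T$, which bounds $\sum_ix_i$ for every feasible $x$. As the utilities are equal, $x^*$ is optimal and is therefore selected.

(b) Let $G$ be a group with the smaller wage and $G'$ the other. Let $x^T$ have level $\min\{T,W(G)/\beta(G)\}$ on $G$ and level $T$ on $G'$. Define $T_1$ by $\sum_ix_i^{T_1}=W(G')$. For $T\le T_1$, the vector $x^T$ satisfies the worker constraints.

A feasible $(T,x)$ with $T>T_1$ has $\sum_ix_i\le\sum_ix_i^{T_1}$ and $x(E)\le x^{T_1}(E)+\beta(E)(T-T_1)$. Therefore
\[
F(T,x)-F(T_1,x^{T_1})\le\bigl[\beta(E)(u_E-u_{E'})-d_c\bigr](T-T_1)\le0 .
\]
So the selected $T$ is at most $T_1$. The vector $x^T$ then maximizes the total of each group and equalizes levels within each group. It is thus the selected allocation, and it is fair.
\end{proof}

\begin{lemma}\label{lem:levels}
If the selected allocation is fair, then all levels are at least $T_0$, and every platform with the lowest wage has level $T_0$. If some level exceeds $T_0$, then $T_0=T_w$.
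\end{lemma}

\begin{proof}
Let $\lambda=\min_iy_i$. The point $(\lambda,\beta\lambda)$ is feasible, so $\lambda\le T_0\le T$. If $\lambda=T$, all levels equal $T_0$. Otherwise $S=\{i:y_i=\lambda\}$ satisfies $\beta(S)\lambda=W(S)$, which gives $\lambda=T_0=T_w$. A platform $i\notin S$ with the lowest wage would give $x(S\cup\{i\})>W(S)=W(S\cup\{i\})$, which is infeasible.
\end{proof}

\section{Equilibrium strategies for throughput competition}\label{sec:thr}

\subsection{General menus}

\begin{theorem}[Existence]\label{thm:thr}
Under (C1) and (C2), the throughput game has a NE in every market. With fixed loyalty and finite menus, it has a strong NE in each of the following cases, whether or not (C1) holds.
\begin{enumerate}
\item[(i)] All $u_i$ equal the same constant.
\item[(ii)] $n=2$, and $d_c\ge\max\{\beta_1(u_1-u_2),\beta_2(u_2-u_1)\}$ at every profile.
\item[(iii)] The market has the price list $\{\pl,\ph\}$, all platforms have the same utility function $u$, and $d_c\ge|u(\pl)-u(\ph)|$.
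\end{enumerate}
\end{theorem}

Appendix~\ref{app:thr} contains the proof.

\subsection{An interval of prices}\label{sec:thrint}

Here and in Section~\ref{sec:revint}, the following replaces Assumption~\ref{as:curves} and the compactness of menus.

\begin{assumption}[Interval of prices]\label{as:int}
Loyalty is fixed and (C1) holds. Each platform chooses any price $p\in(0,\bar p)$ and pays the wage $\gamma p$. The functions $c(p)$ and $s(p):=w(\gamma p)$ are continuous on $[0,\bar p]$, strictly decreasing and strictly increasing respectively, and $c(\bar p)=s(0)=0$.
\end{assumption}

Call an announced price $p_i$ \emph{demand-tight} if $c(p_i)=T_0\,\beta(\{k:p_k\ge p_i\})$, and \emph{supply-tight} if $s(p_i)=T_0\,\beta(\{k:p_k\le p_i\})$.

\begin{theorem}[Equilibrium strategies]\label{thm:thrchar}
Under Assumption~\ref{as:int}, the throughput game has a NE. A profile $p$ is a NE iff one of the following holds.
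\begin{enumerate}
\item $T_c(p)=T_w(p)$.
\item $T_c(p)<T_w(p)$, and $T_w(p^-,p_{-i})\le T_0(p)$ whenever $p_i\ge p^+$. Here $p^-$ and $p^+$ are the lowest and highest demand-tight prices.
\item $T_w(p)<T_c(p)$, and $T_c(p^+,p_{-i})\le T_0(p)$ whenever $p_i\le p^-$. Here $p^-$ and $p^+$ are the lowest and highest supply-tight prices.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:thrchar} contains the proof.

\section{Equilibrium strategies for revenue competition}\label{sec:rev}

\subsection{General menus}

\begin{theorem}[Exact condition for existence]\label{thm:main}
Fix $n\ge2$, a loyalty rule, the utility functions and the disutilities. The following are equivalent.
\begin{enumerate}
\item The revenue game has a NE in every market.
\item The revenue game has a NE in every market in which two platforms have two offers each and all other platforms have one.
\item Conditions (C1) and (C2) hold.
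\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Its counterexamples use commissions that vary between offers. We next turn to common prices and a common commission, where the need for (C1) depends on the number of prices.

\subsection{A common price list}

\begin{theorem}[Two prices]\label{thm:two}
Let loyalty be fixed and let the market have the price list $\{\pl,\ph\}$. In cases (ii) and (iii) of Theorem~\ref{thm:thr}, every sequence of profitable unilateral deviations in the revenue game is finite. In particular, a NE exists.

Conversely, given numbers $\ul>\uh>0$ and $0<d_c<\ul-\uh$, there is a two-price duopoly with fixed loyalty, $u(\pl)=\ul$ and $u(\ph)=\uh$, whose revenue game has no NE.
\end{theorem}

Appendix~\ref{app:two} contains the proof. Inequality \eqref{eq:skm} gives $d_c>\beta_iu_i$ for $i=1,2$, and hence case (ii). Theorems~\ref{thm:thr} and~\ref{thm:two} therefore strengthen the existence result of \cite{skm} in its original setting.

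\begin{theorem}[Any number of prices]\label{thm:list}
Fix $n\ge2$, $\gamma$ and a fixed loyalty $\beta$, and let all $u_i$ equal a constant $u$. The revenue game has a NE for all curves and all finite price lists iff
\[
\min_i\beta_i\ge\frac{u}{u+d_c}.
\]
If this inequality fails, there is a counterexample with four prices.
\end{theorem}

Appendix~\ref{app:list} contains the proof.

\subsection{An interval of prices}\label{sec:revint}

Let $P$ be the inverse of $c$. For a given numbering of the platforms, put $B_0=0$ and $B_k=\beta_1+\dots+\beta_k$, and let $\hat p$ be the unique solution of $s(\hat p)=\beta_1c(\hat p)$.

\begin{theorem}[Equilibrium strategies]\label{thm:revchar}
Under Assumption~\ref{as:int}, the revenue game has a NE, and in every NE all prices are distinct.

Suppose also that $pc(p)$ is strictly increasing on $[0,p^*]$ and strictly decreasing on $[p^*,\bar p]$. Then $p$ is a NE iff the following hold for some numbering of the platforms and some $T\in(0,c(p^*)]$.
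\begin{enumerate}
\item[(R1)] $p_k=P(B_kT)$ for all $k$.
\item[(R2)] $s(p_k)\ge(1-B_{k-1})T$ for all $k$.
\item[(R3)] $\theta_{jk}\,P\bigl(\theta_{jk}(B_{j-1}+\beta_k)T\bigr)\le p_k$ for all $j<k$, where $\theta_{jk}=B_j/(B_j+\beta_k)$.
\item[(R4)] $Q\,P(Q)\le p_1T$, where $Q=\min\{c(p^*),c(\hat p),M\}$ and
\[
M=\min\Bigl\{\frac{T}{1-\beta_1},\ \min_{k\ge2}\frac{s(p_k)}{1-B_{k-1}+\beta_1}\Bigr\}.
\]
\end{enumerate}
In that case $T$ is the total throughput.
\end{theorem}

Appendix~\ref{app:revchar} contains the proof. An equilibrium is thus determined by an ordering of the platforms and one number.

\section{Discussion}\label{sec:disc}

\subsection{A duopoly with three prices}

For a common constant utility $u$, Theorem~\ref{thm:two} holds for every $d_c>0$. This fails with three prices. Let $\beta_1=\beta_2=1/2$ and $d_c<u$. At the prices $9,10,12$, let demand be $16,8,6$ and let supply be $5,20,21$. Lemmas~\ref{lem:alloc}--\ref{lem:levels} give Table~\ref{tab:three}. The game is symmetric, and the unique best replies to $9,10,12$ are $10,12,9$. Hence there is no NE.

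\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
 &$9$&$10$&$12$\\\hline
$9$&$22.5$&$45$&$45$\\
$10$&$80$&$40$&$40$\\
$12$&$72$&$48$&$36$
\end{tabular}
\caption{Revenue of the row platform, divided by $1-\gamma$.}\label{tab:three}
\end{table}

\subsection{A demand limited market with many platforms}

In Theorem~\ref{thm:revchar}, take $c(p)=1-p$, $\beta_i=1/n$ and $s(1/2)\ge1$. For a common constant utility, (C1) requires $d_c\ge(n-1)u$. Condition (R2) is automatic, and (R3) reads
\[
T\Bigl(j+1-\frac{j^3}{n(j+1)}\Bigr)\le1\qquad(1\le j<n).
\]
The largest of these coefficients is $n/4+O(1)$. For large $n$ we therefore have $Q=nT/(n-1)$, and (R4) becomes $T\ge n(n-1)/(n^3-(n-1)^2)$.

The equilibrium throughputs thus fill an interval with endpoints $(1+o(1))/n$ and $(4+o(1))/n$, whereas a single revenue-maximizing platform serves $1/2$. Each platform keeps its share when it raises its price, so the platforms behave like Cournot's sellers of complementary goods.

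\section{Summary}\label{sec:sum}

For any number of platforms with positive continuous loyalties, (C1) and (C2) are exactly the conditions under which the revenue game has a pure equilibrium in every market. Weaker bounds on the disutility suffice in the fixed-loyalty cases of Theorems~\ref{thm:thr} and~\ref{thm:two}. We have not determined the exact condition for the throughput game. We also do not know whether (C2) remains necessary when all offers carry the same commission.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:thr}}\label{app:thr}

\begin{lemma}\label{lem:pot}
Under (C1) and (C2), both games have a NE in every market.
\end{lemma}

\begin{proof}
Put $G(p)=\sum_kg_k(p_{-k})$. The product $\beta_iG$ does not depend on $p_i$. Changing the coordinates of a fixed reference vector one at a time thus expresses $G(p)$ as a constant times a product of ratios of loyalties. So $G$ is continuous.

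Let $v_i=1$ in the throughput game and $v_i=m_i$ in the revenue game. By Lemma~\ref{lem:alloc}(b), the payoff of Platform $i$ is
\[
v_i\beta_iT_0=\Phi\cdot\frac{g_i(p_{-i})}{\prod_{k\ne i}v_k},\qquad\text{where}\quad\Phi=\frac{T_0}{G}\prod_kv_k .
\]
The factor multiplying $\Phi$ is positive and does not depend on the offer of $i$. The continuous function $\Phi$ has a maximizer on the product of the menus, and every maximizer is a NE.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
The first statement is part of Lemma~\ref{lem:pot}. In cases (i)--(iii), Lemma~\ref{lem:fair} shows that the allocation is fair at every profile. Choose a profile whose level vector $y$ is leximin best. Suppose a group $K$ deviates and obtains an allocation $(T',x',y')$ with $y_i'>y_i$ for all $i\in K$.

Let $\nu=\min_{i\in K}y_i'\le T'$. Let $\lambda_1<\dots<\lambda_h$ be the values below $\nu$ taken by $y'$, where possibly $h=0$. Put $S_0=\emptyset$ and $S_l=\{j:y_j'\le\lambda_l\}$. No member of $S_l$ has changed its offer, so fairness gives
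\[
x(S_l)\le W(S_l)=x'(S_l)\qquad(1\le l\le h).
\]
If $y$ and $y'$ agree on $S_h$, then outside $S_h$ the minimum of $y'$ is $\nu$ and the minimum of $y$ is smaller. Otherwise, let $l$ be the first index such that they differ on $S_l$. The displayed inequality gives $j\in S_l\setminus S_{l-1}$ with $y_j<\lambda_l$, while $y'\ge\lambda_l$ outside $S_{l-1}$. In both cases $y'$ is leximin better than $y$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:thrchar}}\label{app:thrchar}

\begin{proof}
By Lemma~\ref{lem:alloc}(b), every platform maximizes $T_0$. This function is continuous on $[0,\bar p]^n$, positive inside and zero on the boundary. It has an interior maximizer, which is a NE.

A price increase cannot raise $T_c$, and a price decrease cannot raise $T_w$. So every profile with $T_c=T_w$ is a NE.

Let $T_c<T_w$. The sets attaining $T_c$ in \eqref{eq:bounds} are the sets $\{k:p_k\ge\pi\}$ with $\pi$ demand-tight. We claim that moving $p_i$ to $p'$ raises $T_c$ iff $p_i\ge p^+$ and $p'<p^-$. If $p_i<p^+$, the ratio of the set belonging to $p^+$ is unchanged. If $p'\ge p^-$, the ratio of the set belonging to $p^-$ does not rise. In the remaining case all minimal ratios rise and no ratio falls, which proves the claim.

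Since $T_w$ is continuous and nondecreasing in $p'$, some $p'<p^-$ gives $T_w(p',p_{-i})>T_0(p)$ iff $T_w(p^-,p_{-i})>T_0(p)$. This proves case 2. Case 3 follows by exchanging supply with demand and reversing the order of prices.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Statement 3 implies statement 1 by Lemma~\ref{lem:pot}, and statement 1 includes statement 2. The next two lemmas show that statement 2 implies statement 3.

\begin{lemma}
If (C1) fails, some market as in statement 2 has no NE.
\end{lemma}

\begin{proof}
Let $\beta_j(u_j+d_c)<\bar u$ at $p$. By continuity this persists near $p$, so we may assume that the coordinates of $p$ are distinct. Pick $i\ne j$, and put $r=\frac14\min_kp_k$ and $b_k=\sum_{l:p_l\ge p_k}\beta_l(p)$. Choose $\lambda>1$ such that $\lambda^3<2$ and $\lambda^4b_l<b_k$ whenever $p_l>p_k$. For small $\eta>0$, define the offers of $j$ and $i$ by their prices and margins:
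\[
\begin{array}{c|cc}
(\text{price},\text{margin})&\text{low offer}&\text{high offer}\\\hline
j&(p_j,\ p_j-r)&(p_j+\eta,\ (p_j-r)/(2\lambda))\\
i&(p_i,\ p_i/4)&(p_i+\eta,\ \lambda^3p_i/4)
\end{array}
\]
Every other Platform $k$ has price $p_k$ and wage $p_k/2$. The low offer of $j$ has wage $r$, and all other wages are at least $2r$. Set
\begin{gather*}
c(p_k)=\lambda^4b_k\ \text{ for all }k,\qquad c(p_j+\eta)=\lambda^2b_j,\qquad c(p_i+\eta)=b_i,\\
w(r)=\beta_j(p)/2,\qquad w(2r)=\lambda^4 .
\end{gather*}
For small $\eta$ these values are strictly monotone, and $T_c\le\lambda^4$ at all four profiles.

As $\eta\to0$, the bound $T_c$ tends to $\lambda^4$ if both offers are low, to $\lambda^2$ if only that of $j$ is high, and to $1$ if that of $i$ is high. By Lemma~\ref{lem:alloc}(b) and (c), all levels equal $T_c$, except that $x_j=w(r)$ when $j$ makes its low offer.

Divide the revenue of $j$ by $\beta_j(p)(p_j-r)/2$ and that of $i$ by $\beta_i(p)p_i/4$. The payoffs of $(j,i)$ then tend to
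\[
\begin{array}{c|cc}
&i\text{ low}&i\text{ high}\\\hline
j\text{ low}&(1,\lambda^4)&(1,\lambda^3)\\
j\text{ high}&(\lambda,\lambda^2)&(\lambda^{-1},\lambda^3)
\end{array}
\]
Every cell admits a strictly profitable deviation. The same is therefore true for small $\eta$.
\end{proof}

\begin{lemma}
If (C1) holds and (C2) fails, some market as in statement 2 has no NE.
\end{lemma}

\begin{proof}
A \emph{rectangle} consists of two prices for a Platform $i$ and two for a Platform $j$, indexed by $0$ and $1$, and one price for each other platform. For a positive function $f$ on its four corners, put
\[
\Delta f=\log\frac{f(0,0)f(1,1)}{f(0,1)f(1,0)}.
\]
We use the following criterion \cite[Corollary 2.9]{ms}. For positive functions $f_1,\dots,f_n$ on a product set, there is a function $\varphi$ such that each $\log f_k-\varphi$ is independent of coordinate $k$ iff $\Delta f_i=\Delta f_j$ on every rectangle in every pair of coordinates $i,j$.

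For $f_k=\beta_k$, such a $\varphi$ would give (C2) with $g_k=\beta_ke^{-\varphi}$. Hence some rectangle has $\Delta\beta_i\ne\Delta\beta_j$. Let $4\rho$ be the smallest price occurring in it. Since $\Delta$ is additive under subdivision, the box it spans contains arbitrarily small rectangles with $\kappa:=\Delta\beta_i-\Delta\beta_j\ne0$. We work on such a rectangle.

\emph{Throughputs.} For $t>0$, define on the corners
\[
Z_t=\min\Bigl\{\frac1{\beta_i},\ \frac t{\beta_j},\ \frac{\max\{1,t\}}{\beta_i+\beta_j}\Bigr\}.
\]
The quantity $\Delta(\beta_iZ_t)$ is continuous in $t$. It equals $\kappa$ for small $t$ and $0$ for large $t$. Choose $t$ where it equals $\kappa/2$, and put $N_i=\beta_iZ_t$ and $N_j=\beta_jZ_t$. Then $\Delta N_i=\kappa/2$ and $\Delta N_j=-\kappa/2$.

\emph{Margins.} If $t\ge1$, give offer $0$ of $i$ the wage $\rho$ and offer $0$ of $j$ the wage $2\rho$. If $t<1$, exchange these wages. All other platforms pay $3\rho$. Writing the index of $i$ first, define the margins of the offers with index $1$ by
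\[
\frac{m_i^1}{m_i^0}=\sqrt{\frac{N_i(0,0)N_i(0,1)}{N_i(1,0)N_i(1,1)}},\qquad
\frac{m_j^1}{m_j^0}=\sqrt{\frac{N_j(0,0)N_j(1,0)}{N_j(0,1)N_j(1,1)}}.
\]
If the throughputs are $N_i$ and $N_j$, the platform with $\Delta N>0$ strictly prefers to use the same index as its rival. The other platform strictly prefers the opposite index. So there is no NE.

\emph{Curves.} If each loyalty varies over the corners by a factor of at most $e^\delta$, then $N_i$ and $N_j$ vary by a factor of at most $e^{2\delta}$, whatever $t$ is. By uniform continuity, both margin ratios tend to $1$ as the rectangle shrinks. On a sufficiently small rectangle, each offer $1$ therefore has a wage within $\rho/4$ of the same platform's offer $0$. In particular, all offers are valid.

Choose $A$ larger than $1$, $t$ and all four values of $Z_t$. Let demand exceed $A$ at all prices in use. Take a positive, continuous, nondecreasing $w$ that equals $1$ at both wages of $i$, equals $t$ at both wages of $j$, and equals $A$ at $3\rho$. Then $T_0=Z_t$ at every corner, and Lemma~\ref{lem:alloc}(b) gives the throughputs $N_i$ and $N_j$. Finally, replace $w(r)$ by $w(r)+\e r$ to make it strictly increasing. For small $\e>0$, all strict preferences are preserved.
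\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
By Lemma~\ref{lem:fair}, all allocations are fair, so Lemma~\ref{lem:levels} applies. The revenue of Platform $i$ is a constant multiple of $p_iy_i$. We show that each profitable deviation increases $T_0\prod_kp_k$. Primes refer to the profile after the deviation.

If $i$ moves from $\ph$ to $\pl$, its new wage is the lowest. Hence $\pl T_0'=\pl y_i'>\ph y_i\ge\ph T_0$, as required.

If $i$ moves from $\pl$ to $\ph$, then $\ph y_i'>\pl y_i=\pl T_0$. This suffices when $y_i'=T_0'$. Otherwise $T_0'=T_w'\ge T_w\ge T_0$, and again $\ph T_0'>\pl T_0$. There are finitely many profiles, so the first statement follows.

For the converse, put $g=\ul-\uh$. Choose $\beta_2$ close to $1$, so that $\beta_1g\le d_c<\beta_2g$. Then choose $\e>0$ with
\[
\beta_2(1+\e)^2<1,\qquad\e(1+\e)<\beta_1,\qquad\beta_1(1+\e)<1 .
\]
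Let $\pl=w(\gamma\pl)=1$ and $\ph=w(\gamma\ph)=1+\e$, and let demand exceed $2/\beta_2$ at both prices.

At (L,\,L), (L,\,H) and (H,\,H), the allocation is fair by Lemma~\ref{lem:fair}, and $T_0$ equals the total supply. By Lemma~\ref{lem:levels}, both levels equal $T_0$, which is $1$, $1+\e$ and $1+\e$ respectively.

At (H,\,L), the constraint $T\ge x_2/\beta_2$ gives
\[
F\le(\uh+d_c)(x_1+x_2)+(g-d_c/\beta_2)x_2 .
\]
Here $x_1+x_2\le1+\e$ and $x_2\le1$. The point $x=(\e,1)$, $T=1/\beta_2$ is feasible and attains all three bounds, so it is the unique optimum.

Every step of the cycle
\[
\text{(H,\,H)}\to\text{(H,\,L)}\to\text{(L,\,L)}\to\text{(L,\,H)}\to\text{(H,\,H)}
\]
is now profitable. The first two steps use $1>\beta_2(1+\e)^2$ and $\beta_1>\e(1+\e)$. In the last two, the deviator raises its price and its level does not fall.
\end{proof}

\section{Proof of Theorem~\ref{thm:list}}\label{app:list}

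\begin{proof}
The stated inequality is (C1), so it is sufficient by Lemma~\ref{lem:pot}. Suppose that $\mu:=\min_i\beta_i<u/(u+d_c)$, and note that $\mu\le1/2$. Take the prices
\[
q_1=1-\e,\qquad q_2=1,\qquad q_3=1+3\e,\qquad q_4=1+10\e,
\]
with demands $4$, $1+6\e$, $1$ and $\mu(1+2\e)$. Put $K=q_4(1+\e)$. Let $w(\gamma q_1)=\mu K/q_1$, and let supply exceed $4$ at the other three wages. We take $\e>0$ small enough for the finitely many comparisons below. In particular,
\[
q_3(1+6\e)<K<K/q_1<1/(1-\mu).
\]

Let $\sigma_k$ be the total loyalty of the platforms at price $q_k$. Reading $1/0$ as $\infty$, we have
\[
T_c=\min\Bigl\{4,\ \frac{1+6\e}{1-\sigma_1},\ \frac1{\sigma_3+\sigma_4},\ \frac{\mu(1+2\e)}{\sigma_4}\Bigr\},\qquad
T_0=\min\Bigl\{T_c,\ \frac{\mu K}{q_1\sigma_1}\Bigr\}.
\]
All allocations are fair by Lemma~\ref{lem:fair}(a). We use $p_iy_i$ as the payoff of Platform $i$, and find a profitable deviation from every profile.

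Suppose $\sigma_1>\mu$. By Lemma~\ref{lem:levels}, a platform at $q_1$ has level $T_0<1$. If it moves to $q_2$, the only term above that falls is $(1+6\e)/(1-\sigma_1)$, which stays above $1$. So its level does not fall, and it gains.

Suppose $\sigma_1\le\mu<\sigma_4$. Then all levels equal $\mu(1+2\e)/\sigma_4<1$. A Platform $i$ that moves from $q_4$ to $q_3$ obtains a level of at least $\min\{1,\mu(1+2\e)/(\sigma_4-\beta_i)\}$. As $\e\to0$, the ratio of this bound to its old level tends to a limit above $1$, while $q_3/q_4\to1$. So it gains.

In the remaining profiles, each of $q_1$ and $q_4$ is either unused or used by one platform of loyalty $\mu$. By Lemma~\ref{lem:alloc}(b) and (c), a platform at $q_1$ then earns $\min\{q_1T_c,K\}$, and a platform at another price $q_k$ earns $q_kT_c$. There are six cases.
\begin{enumerate}
\item $\sigma_1=\sigma_4=0$. A platform of loyalty $\mu$ earns at most $q_3(1+6\e)$. Moving to $q_1$ makes $T_c\ge1/(1-\mu)$ and gives it $K$.
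\item $\sigma_1=\sigma_4=\mu$. Here $T_c=1+2\e$. The platform at $q_1$ can move to $q_2$ without changing $T_c$.
\item $\sigma_1=\mu$, $\sigma_4=0$, $\sigma_2=0$. A platform at $q_3$ earns $(1+3\e)/(1-\mu)$. After it moves to $q_2$, we have $\sigma_3\le1-2\mu<(1-\mu)^2$, so it earns $(1+6\e)/(1-\mu)$.
\item $\sigma_1=\mu$, $\sigma_4=0$, $\sigma_2>0$. The platform at $q_1$ earns $K$. After it moves to $q_4$, we have $\sigma_3+\sigma_4\le1-\mu$, so it earns $q_4(1+2\e)>K$.
\item $\sigma_1=0$, $\sigma_4=\mu$, $\sigma_2>0$. A platform at $q_2$ earns $1+2\e$. At $q_3$ it earns at least $1+3\e$.
\item $\sigma_1=0$, $\sigma_4=\mu$, $\sigma_2=0$. Here $T_c=1$, so the platform at $q_4$ earns $q_4$. At $q_1$ it earns $K>q_4$.
\end{enumerate}
Hence no profile is a NE.
\end{proof}

\section{Proof of Theorem~\ref{thm:revchar}}\label{app:revchar}

\begin{proof}
By Lemma~\ref{lem:alloc}(b), we may take $p_iT_0$ as the payoff of Platform $i$. The function $T_0\prod_kp_k$ is continuous on $[0,\bar p]^n$, positive inside and zero on the boundary. Any maximizer is a NE.

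\emph{Form of an equilibrium.} Let $p$ be a NE, and put $T=T_0(p)$ and $U_i=\{i\}\cup\{k:p_k>p_i\}$. A small increase of $p_i$ changes $C(S)$ only for sets with $i\in S\subseteq U_i$, and does not lower $T_w$. If $c(p_i)>T\beta(U_i)$, it therefore keeps $T_0\ge T$ and is profitable. Hence
\[
T\beta(\{k:p_k\ge p_i\})\le c(p_i)\le T\beta(U_i).
\]
So all prices are distinct, and numbering them in decreasing order gives (R1). Given (R1), we have $T_c=T$, and (R2) says exactly that $T_w\ge T$.

Now let $pc(p)$ be single-peaked as in the statement. If Platform $n$ raises its price slightly to $p'$, it earns $p'c(p')$. Thus a NE has $p_n\ge p^*$, that is, $T\le c(p^*)$. It remains to consider a profile satisfying (R1), (R2) and $T\le c(p^*)$, and to show that it is a NE iff (R3) and (R4) hold.

\emph{Price increases.} Put $p_0=\bar p$. Let Platform $k$ move to $p'\in(p_j,p_{j-1}]$, where $j\le k$ and $p'<\bar p$. If $j=k$, it earns at most $p'c(p')/B_k\le p_kc(p_k)/B_k=p_kT$, so it does not gain.

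Let $j<k$. The supply bound stays at least $T$. In the demand bound, the only sets that need to be considered are $\{1,\dots,l\}\cup\{k\}$ for $j-1\le l<k$, since the other candidate sets have ratio $T$. For $l=j-1$ the ratio is $c(p')/(B_{j-1}+\beta_k)$. For $l\ge j$ it is $B_lT/(B_l+\beta_k)$, which is smallest at $l=j$. The new payoff is therefore
\[
p'\min\Bigl\{\frac{c(p')}{B_{j-1}+\beta_k},\ \theta_{jk}T\Bigr\}.
\]
Since $p'>p^*$, this is largest where the two terms are equal. That price lies in $(p_j,p_{j-1})$, because $B_{j-1}<\theta_{jk}(B_{j-1}+\beta_k)<B_j$. Hence no price increase is profitable iff (R3) holds.

\emph{Price decreases.} If a Platform $k\ge2$ lowers its price, the set $\{1\}$ keeps $T_0\le T$. If Platform 1 lowers its price to $p'\ge p_n$, the set of all platforms keeps $T_0\le T$. Neither move is profitable.

Let Platform 1 move to $p'<p_n$. The demand ratios are $c(p')$ and $B_kT/(B_k-\beta_1)$ for $k\ge2$, and the least of the latter is $T/(1-\beta_1)$. The supply ratios are $s(p')/\beta_1$ and $s(p_k)/(1-B_{k-1}+\beta_1)$ for $k\ge2$. So its payoff is
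\[
f(p')=p'\min\{c(p'),\ s(p')/\beta_1,\ M\}.
\]
Regard $f$ as a function on $(0,\bar p)$ and put $p^\circ=P(Q)$. As $p^\circ\ge\hat p$ and $Q\le M$, we have $f(p^\circ)=Q\,P(Q)$.

We claim that $p^\circ$ maximizes $f$. For $p'\ge p^\circ$, this follows from $f(p')\le p'c(p')$ and $p^\circ\ge p^*$. For $p'\le p^\circ$, bound $f(p')$ by $p'c(p')$, by $p's(p')/\beta_1$ or by $p'M$, according as $Q$ equals $c(p^*)$, $c(\hat p)$ or $M$. The chosen bound is increasing up to $p^\circ$ and equals $f(p^\circ)$ there. This proves the claim.

If $Q>T$, then $p^\circ<p_n$, so no price decrease is profitable iff (R4) holds. If $Q\le T$, then $Q\,P(Q)\le T\,P(T)\le p_1T$. In that case (R4) holds and no price decrease is profitable.
\end{proof}

\end{document}
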